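# ADMISSIBLE MINIMAX ESTIMATION OF ONE OF TWO ORDERED NORMAL MEANS WHEN THEIR COMMON SCALE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_1\sim\mathcal N(\theta_1,\sigma^2)$, $Y_2\sim\mathcal N(\theta_2,\tau\sigma^2)$ and $S\sim\sigma^2\chi^2_n$ be independent, with $\theta_1\le\theta_2$ and $\tau$ known. For known $\sigma$, the Pitman estimator of $\theta_1$ is admissible and minimax. We drop the assumption that $\sigma$ is known and use the loss $(\delta-\theta_1)^2/\sigma^2$. For every $n\ge1$ and $\tau>0$ we give an explicit generalized Bayes estimator that is minimax and admissible among all estimators. Its risk is strictly below the minimax value everywhere, including where $\theta_1=\theta_2$. We also prove that the natural candidate, the Pitman estimator for unknown scale, is inadmissible whenever $n\ge8$. Both results extend to normal linear models with one linear inequality constraint, provided the least squares estimators of the target and of the constrained quantity are correlated.

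*Key words:* Admissibility; minimaxity; ordered normal means; unknown variance; Pitman estimator; restricted parameter spaces.

*AMS classifications:* 62C15; 62C20; 62F10; 62F30.

## 1 Introduction

An inequality between two population means lets a sample from one population assist in estimating the mean of the other. How large an adjustment is warranted depends on the noise level, which usually has to be estimated too. Can the adjustment then still be made so that it never increases the risk and cannot be uniformly improved?

We study this question for independent observations
$$Y_1\sim\mathcal N(\theta_1,\sigma^2),\qquad Y_2\sim\mathcal N(\theta_2,\tau\sigma^2),\qquad S\sim\sigma^2\chi^2_n,\qquad\theta_1\le\theta_2, \tag{1.1}$$
where $\tau>0$ is known, $n\ge1$, and the loss is $(\delta-\theta_1)^2/\sigma^2$. Samples of sizes $n_1,n_2$ with a common unknown variance lead to (1.1) with $\tau=n_1/n_2$ and $n=n_1+n_2-2$.

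For known $\sigma$, the answer is Theorem 4.4 of van Eeden and Zidek (1998), which goes back to Cohen and Sackrowitz (1970). It says that the Pitman estimator, the posterior mean under the flat prior on $\{\theta_1\le\theta_2\}$, is admissible and minimax. Katz (1961) gave the corresponding result for a single non-negative mean.

For unknown $\sigma$, the minimaxity half of that theorem has been carried over. Kubokawa (2004) proved minimaxity of the estimator of a non-negative mean obtained by truncating the usual non-informative prior. The work closest to ours is Jafari Jozani, Marchand and Strawderman (2014), who treat other losses, other powers of $\sigma$ in the prior, and the two-sample problem. Marchand and Strawderman (2012) determine minimax values in a general setting. We know of no earlier estimator that has been proved both admissible and minimax in (1.1), or for a single non-negative normal mean with unknown variance.

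Our main result, Theorem 4.3, provides such an estimator for every $n$ and $\tau$. Theorem 4.2 shows that one cannot simply keep the Pitman estimator: for $n\ge8$ it is inadmissible.

Section 2 puts the problem in canonical form. Section 3 introduces the competing estimators and raises three questions about them. The theorems are in Section 4, and Section 5 records what remains open. All proofs are in the Appendix.

## 2 Generalized Bayes Estimation with Unknown Scale

Let $X\sim\mathcal N_p(\xi,\sigma^2I)$ and $S\sim\sigma^2\chi_n^2$ be independent, with $p,n\ge1$. Fix unit vectors $a$ and $e$ with $c=a\cdot e>0$. We estimate $a\cdot\xi$ under the restriction $\mu:=e\cdot\xi\ge0$, with risk
$$R(\delta;\xi,\sigma)=\mathcal E(\delta-a\cdot\xi)^2/\sigma^2 .$$
Here $\mathcal E$ is expectation over the data. Admissibility and minimaxity always refer to the parameter space $\{\mu\ge0,\ \sigma>0\}$. The unrestricted estimator $a\cdot X$ has risk 1.

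Problem (1.1) is the case
$$p=2,\qquad X=(-Y_1,\,Y_2/\sqrt\tau),\qquad a=(1,0),\qquad e=(1,\sqrt\tau)/\sqrt{1+\tau},$$
with target $-\theta_1$. A single non-negative mean is the case $p=1$. A normal linear model with one linear inequality and at least one residual degree of freedom also reduces to this form. After a possible change of sign, the condition $c>0$ means that the least squares estimators of the target and of the constrained quantity are correlated.

Throughout we write
$$x=e\cdot X,\qquad X_0=X-xe,\qquad \rho^2=S+x^2,\qquad\rho_-^2=S+\min(x,0)^2 .$$
The data have density
$$L=\sigma^{-n-p}\exp\{-(|X-\xi|^2+S)/2\sigma^2\}$$
with respect to a measure $\Lambda$ proportional to $S^{n/2-1}dS\,dX$.

Our priors have densities $\pi=\sigma^{-p-1}V(\xi,\sigma)$ on $\{\mu\ge0\}$, where the *weight* $V$ does not change when $\xi$ moves in the direction $a$. Put
$$A=\int_0^\infty\!\!\int_{\mu\ge0}\sigma^{-2}L\pi\,d\xi\,d\sigma,\qquad B=\int_0^\infty\!\!\int_{\mu=0}L\pi\,d\xi\,d\sigma,\qquad\gamma=\frac BA .$$
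The inner integral in $B$ is over the hyperplane, and is evaluation at $0$ when $p=1$. Integration by parts in the direction $a$ shows that the generalized Bayes estimator is
$$\delta=a\cdot X+c\,\gamma. \tag{2.1}$$

## 3 The Choice of a Prior

The priors used in the earlier work are the powers $\pi=\sigma^{n-\nu-1}$, that is, $V=\sigma^{n+p-\nu}$. For real $\nu\ge1$ they give
$$\delta^{(\nu)}=a\cdot X+c\gamma_\nu,\qquad\gamma_\nu=\frac{\rho^{-(\nu+1)}}{(\nu+1)\int_{-\infty}^x(S+u^2)^{-(\nu+3)/2}\,du}. \tag{3.1}$$
The Pitman estimator for unknown scale is $\delta^{(n)}$. Its prior is the right Haar measure $d\xi\,d\sigma/\sigma$, truncated to the parameter space.

**Question 1:** Is the Pitman estimator still admissible when $\sigma$ is unknown?

**Question 2:** Which of the $\delta^{(\nu)}$ are both admissible and minimax?

To motivate another prior, note that the correction $\gamma$ comes from the boundary $\mu=0$. An admissibility proof is helped by a scale invariant prior that gives this boundary finite mass for each $\sigma$. Minimaxity is helped by a prior that locally resembles a power prior with $\nu>n$. The following choice does both. Let $Q$ be the orthogonal projection onto $a^\perp$, and set
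$$b=p-\tfrac12,\qquad m=n+2p+2,\qquad V_K=\Big(1+\frac{|Q\xi|^2}{K^2\sigma^2}\Big)^{-b/2},$$
where
$$K\ge 2b(b+10)\,m^{3/2}. \tag{3.2}$$
We denote the resulting estimator (2.1) by $\delta_K$. When $p=1$ it equals $\delta^{(n+1)}$.

In problem (1.1), any $K\ge35(n+6)^{3/2}$ satisfies (3.2), and the estimator of $\theta_1$ is
$$\hat\theta_1=Y_1-\frac{\int_0^\infty\!\int_{-\infty}^\infty\sigma\,\phi\big(\frac{u-Y_1}\sigma\big)\,q(u,\sigma)\,du\,d\sigma}{\int_0^\infty\!\int_{-\infty}^\infty\Phi\big(\frac{u-Y_1}\sigma\big)\,q(u,\sigma)\,du\,d\sigma}, \tag{3.3}$$
with
$$q(u,\sigma)=\sigma^{-n-6}\Big(1+\frac{u^2}{\tau K^2\sigma^2}\Big)^{-3/4}\exp\Big\{-\frac{S+(Y_2-u)^2/\tau}{2\sigma^2}\Big\}.$$

**Question 3:** Is $\delta_K$ admissible and minimax?

## 4 Admissibility and Minimaxity

All statements concern the model of Section 2, and $K$ satisfies (3.2). Put
$$\varepsilon=\frac b{2K},\qquad\kappa=\varepsilon\sqrt m\le\frac1{4m(b+10)} .$$
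The first theorem describes the risks and locates the new estimator relative to the old ones.

**Theorem 4.1**

1. *For $\nu\ge1$ we have $x+\gamma_\nu>0$, $S-x\gamma_\nu>0$ and*
$$R(\delta^{(\nu)};\xi,\sigma)=1-c^2(\nu-n)\,\mathcal E\frac{\gamma_\nu(x+\gamma_\nu)}{\rho^2}-\frac{c^2\mu}{\sigma^2}\,\mathcal E\frac{\gamma_\nu(S-x\gamma_\nu)}{\rho^2}. \tag{4.1}$$
2. *The correction $\gamma$ of $\delta_K$ satisfies $x+\gamma>0$ and*
$$e^{-2\kappa}\gamma_{n+p}\le\gamma\le e^{2\kappa}\gamma_{n+1/2}. \tag{4.2}$$
*At every parameter point,*
$$R(\delta_K;\xi,\sigma)\le1-\frac{c^2}{40}\,\mathcal E\frac{\gamma(x+\gamma)}{\rho^2}<1. \tag{4.3}$$
3. *The minimax value is 1. For $\nu\ge1$, $\delta^{(\nu)}$ is minimax if and only if $\nu\ge n$.*

Part 3 is included for completeness. For the minimax value and the minimaxity of power priors, see the papers cited in Section 1.

The next theorem concerns Questions 1 and 2.

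**Theorem 4.2** *If $\nu\ge8$ and $(n+1)/\nu$ is not an integer, then $\delta^{(\nu)}$ is inadmissible. In particular, the Pitman estimator $\delta^{(n)}$ is inadmissible for every $n\ge8$.*

Our main result answers Question 3.

**Theorem 4.3** *For all $n,p\ge1$ and $c>0$, and every $K$ satisfying (3.2), the estimator $\delta_K$ is admissible and minimax. In particular, in problem (1.1) the estimator (3.3) with $K\ge35(n+6)^{3/2}$ is admissible and minimax for every $\tau>0$. Its risk is strictly smaller than that of $Y_1$ whenever $\theta_1\le\theta_2$.*

The known-variance estimator is recovered in the limit. If $n\to\infty$ and $S/n\to\sigma^2$, then (3.1) and (4.2) give $\gamma\to\sigma\phi(x/\sigma)/\Phi(x/\sigma)$. Hence (3.3) tends to the estimator in Theorem 4.4 of van Eeden and Zidek (1998).

## 5 Discussion

An explicit admissible minimax estimator of an ordered mean remains available when the common scale is unknown. The status of the three questions is as follows.

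**Question 1.** The answer is negative for $n\ge8$. The proof gives the existence of a dominating estimator but no formula for it. We have not decided the cases $n\le7$.

**Question 2.** For $n\ge8$, Theorems 4.1 and 4.2 leave only $\nu=n+1$. For $p=1$ this estimator is admissible and minimax by Theorem 4.3, so the answer is complete in that case. Its admissibility for $p\ge2$ is open.

**Question 3.** The answer is affirmative. We have not optimized the constant in (3.2). The estimator (3.3) depends on the choice of origin, although (4.2) confines its correction between two bounds that do not. We do not claim that it dominates the Pitman estimator.

The case of unknown $\tau$, and that of several inequalities, are not covered.

## A Appendix

We first establish four lemmas and then prove the theorems.

For fixed data, let $P_1$ and $P_0$ be the probability measures on $(\xi,\sigma)$ obtained by normalizing the integrands of $A$ and $B$. Their expectations are $E_1$ and $E_0$. Write $t=x+\gamma$ and $r=\phi/\Phi$. We use the elementary bounds
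$$r(u)\le1+\max(-u,0),\qquad u\,r(u)\le\tfrac12 .$$
We also use repeatedly that multiplying a density on the line by a monotone function shifts the distribution stochastically in the corresponding direction.

Suppose the weight does not depend on $\xi$. Then the marginal densities of $\sigma$ under $P_1$ and $P_0$ are respectively proportional to
$$\sigma^{-n-p-3}Ve^{-S/2\sigma^2}\Phi(x/\sigma)\quad\text{and}\quad\sigma^{-n-p-2}Ve^{-S/2\sigma^2}\phi(x/\sigma),$$
and
$$\gamma=E_1[\sigma r(x/\sigma)],\qquad t=E_1\mu. \tag{A.1}$$
The function $\sigma r(x/\sigma)$ increases in $\sigma$. Indeed, with $u=x/\sigma$ its derivative is $r(u)\{1+u^2+ur(u)\}$, and the term in braces is the second moment of $\mathcal N(u,1)$ truncated to $(0,\infty)$. Since this function is proportional to the ratio of the two marginal densities, for such weights
$$\sigma\text{ is stochastically larger under }P_0\text{ than under }P_1. \tag{A.2}$$

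**Lemma A.1** *For the power prior with $\nu\ge1$,*
$$E_1\sigma\le2\rho_-,\qquad\gamma_\nu\le3\rho_-,\qquad x\gamma_\nu\le S/2,\qquad x+\gamma_\nu\ge\rho_-/(\nu+3).$$

*Proof.* If $x\ge0$, then $\Phi(x/\sigma)$ is non-increasing in $\sigma$. So $S/\sigma^2$ is stochastically at least $\chi^2_{\nu+2}$ under $P_1$, and $E_1\sigma^2\le S/\nu\le S$. If $x<0$, use (A.2) and the fact that $\rho^2/\sigma^2\sim\chi^2_{\nu+1}$ under $P_0$. This gives $E_1\sigma\le\rho\sqrt{\pi/2}$, with $\rho=\rho_-$. The first three bounds follow from these estimates, (A.1) and the bounds on $r$.

Under $P_1$ the density of $\mu$ is proportional to $(S+(\mu-x)^2)^{-(\nu+3)/2}$. Its logarithmic derivative on $\mu\ge0$ is at least $-(\nu+3)/\rho_-$. Thus $\mu$ is stochastically at least an exponential variable with mean $\rho_-/(\nu+3)$. □

With gradients taken in $\xi$, define
$$\beta=\sigma\,\partial_\sigma\log V,\qquad\eta=E_0\sigma^{-2},\qquad\zeta_i=E_i[e\cdot\nabla\log V],$$
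$$\ell_0=E_0[\beta+(\xi-X_0)\cdot\nabla\log V],\qquad\ell_1=E_1[\beta+(\xi-X)\cdot\nabla\log V].$$
For a power prior, $\zeta_0=\zeta_1=0$ and $\ell_0=\ell_1=n+p-\nu$. Below, $C$ denotes constants depending only on $n,p,K$.

**Lemma A.2** *For $V=V_K$, (4.2) holds, and:*

(a) $\eta\le m/\rho^2$, $\ E_1\sigma^{-2}\le m/\rho_-^2$, $\ |\zeta_0|\le\kappa/\rho$ *and* $|\zeta_1|\le\kappa/\rho_-$;

(b) $\gamma\le4\rho_-$, $\ x\gamma\le S$, $\ \rho\le\frac32mt$ *and* $E_1\sigma^{1/2}\le C\rho^{1/2}$;

(c) $|\ell_i|\le b+\kappa$ *and* $\ell_0-\ell_1\le(b+6)\kappa$.

*Proof.* With $y=|Q\xi|/(K\sigma)$ we have $\beta=by^2/(1+y^2)$. Hence $0\le\beta\le b$, $\beta$ is non-increasing in $\sigma$, and
$$|\nabla\log V|\le\varepsilon/\sigma,\qquad|\nabla\beta|\le2\varepsilon/\sigma. \tag{A.3}$$

Fix the data and put $V^*(\sigma)=V(X,\sigma)$ and $\beta^*(\sigma)=\beta(X,\sigma)$. A star on any other quantity means that it is computed with the weight $V^*$, which is free of $\xi$. Let
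$$U^2=(|X-\xi|^2+S)/\sigma^2,\qquad\Xi=\log(V/V^*).$$
By (A.3), $|\Xi|\le\varepsilon U$ and $|\beta-\beta^*|\le2\varepsilon U$.

Each of the weights $V^*e^{u\Xi}$, $0\le u\le1$, is non-decreasing in $\sigma$. For any of them, the conditional density of $U^2$ given $\xi$ is therefore a non-increasing function times the $\chi^2_m$ density (under $P_1$) or the $\chi^2_{m-2}$ density (under $P_0$). Thus
$$U^2\text{ is stochastically at most }\chi^2_m\text{ under all these measures.} \tag{A.4}$$
Now $\sigma U\ge\rho$ on $\{\mu=0\}$ and $\sigma U\ge\rho_-$ on $\{\mu\ge0\}$. Together with (A.3) and (A.4), this proves (a).

Along this family of weights, the $u$-derivatives of $\log A$ and $\log B$ are means of $\Xi$. The $u$-derivative of $E_i\beta^*$ is the covariance of $\beta^*$ and $\Xi$. By (A.4),
$$|\log(A/A^*)|\le\kappa,\qquad|\log(B/B^*)|\le\kappa,\qquad|E_i\beta^*-E_i^*\beta^*|\le b\kappa/2. \tag{A.5}$$

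The function $V^*$ is non-decreasing and $\sigma^{-b}V^*$ is non-increasing. So the law of $\sigma$ under $P_1^*$ lies stochastically between its laws for the power priors with $\nu=n+p$ and $\nu=n+\frac12$. By (A.1), $\gamma_{n+p}\le\gamma^*\le\gamma_{n+1/2}$, and (A.5) gives (4.2).

Since $\kappa\le1/(42m)$, the first two bounds in (b) follow from (4.2) and Lemma A.1. The same lemma, with $n+p+3\le m$, gives
$$t\ge x+\gamma_{n+p}-2\kappa\gamma_{n+p}\ge\Big(\frac1m-6\kappa\Big)\rho_-\ge\frac{6\rho_-}{7m}.$$
Also $t\ge x$ and $m\ge5$. Therefore $\rho^2\le\{(7m/6)^2+1\}t^2\le(\frac32mt)^2$. For the last bound in (b), Cauchy–Schwarz, (A.4), (A.5) and Lemma A.1 give
$$E_1\sigma^{1/2}=\frac{A^*}AE_1^*[\sigma^{1/2}e^\Xi]\le e^\kappa(E_1^*\sigma)^{1/2}(E_1^*e^{2\varepsilon U})^{1/2}\le C\rho^{1/2}.$$

On $\{\mu=0\}$ we have $|\xi-X_0|\le|\xi-X|$. Hence $|\ell_i-E_i\beta|\le\kappa$ and $|\ell_i-E_i\beta^*|\le3\kappa$ for $i=0,1$. Since $\beta^*$ is non-increasing, (A.2) gives $E_0^*\beta^*\le E_1^*\beta^*$. With (A.5) this proves (c). □

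The next lemma is the basic risk identity. The way Stein's identity is used follows the known-variance calculations of van Eeden and Zidek (1998) and Hartigan (2004). An additional integration by parts in $\rho$ handles the unknown scale.

**Lemma A.3** *For $V=V_K$, and for the power priors with $\nu\ge1$, the estimator (2.1) satisfies*
$$\frac{R(\delta;\xi,\sigma)-1}{c^2}=\mathcal E\frac{\gamma H}{\rho^2}-\frac\mu{\sigma^2}\,\mathcal E\frac{\gamma(S-x\gamma)}{\rho^2},$$
*where*
$$H=-(p-\ell_0)t+(\ell_0-\ell_1)(x+2\gamma)-2\rho^2\zeta_0+(S-2x\gamma)\zeta_1 .$$

*Proof.* Let $\partial_v$ denote differentiation in $X$ in the direction $v$. Integration by parts in $\xi$ gives
$$\partial_v\log A=(v\cdot e)\eta\gamma+E_1[v\cdot\nabla\log V],$$
$$\partial_v\log B=-(v\cdot e)\eta x+E_0[\{v-(v\cdot e)e\}\cdot\nabla\log V].$$
Since $a\cdot\nabla\log V=0$,
$$\partial_a\gamma=-c\gamma(\eta t+\zeta_0),\qquad\partial_e\gamma=-\gamma(\eta t+\zeta_1). \tag{A.6}$$

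Let $D=x\partial_e+2S\partial_S$. Evaluate $A$ and $B$ at the data $(X_0+uxe,u^2S)$, substitute $\xi=X_0+u\xi'$ and $\sigma=u\sigma'$, and differentiate at $u=1$. The result is
$$D\log B=-(n+p+1)+\ell_0,\qquad D\log A=-(n+p+2)+\ell_1+x\zeta_1 .$$
Direct differentiation also gives $D\log B=-\rho^2\eta$. With $f=\gamma t=x\gamma+\gamma^2$, it follows that
$$\rho^2\eta=n+p+1-\ell_0,\qquad Df=2f+\gamma(x+2\gamma)(\ell_0-\ell_1-x\zeta_1). \tag{A.7}$$

By Lemmas A.1 and A.2, the functions $\partial_a\gamma$, $\partial_e\gamma$, $f/\rho^2$ and $Df/\rho^2$ are bounded. This justifies the integrations by parts that follow. Stein's identity gives
$$R-1=2c\,\mathcal E\partial_a\gamma+\frac{c^2}{\sigma^2}\mathcal E(f-x\gamma),\qquad\frac{\mathcal E(x\gamma)}{\sigma^2}=\mathcal E\partial_e\gamma+\frac\mu{\sigma^2}\mathcal E\gamma .$$
Given $X_0$ and $w=x/\rho$, the density of $\rho$ is proportional to $\rho^n\exp\{(\mu w\rho-\rho^2/2)/\sigma^2\}$, and $D=\rho\,\partial_\rho$. Integrating by parts in $\rho$,
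$$\frac{\mathcal Ef}{\sigma^2}=\mathcal E\frac{(n-1)f+Df}{\rho^2}+\frac\mu{\sigma^2}\mathcal E\frac{xf}{\rho^2}.$$
Combining these three identities yields
$$\frac{R-1}{c^2}=\mathcal E\Big[\frac2c\partial_a\gamma-\partial_e\gamma+\frac{(n-1)f+Df}{\rho^2}\Big]-\frac\mu{\sigma^2}\mathcal E\Big[\gamma-\frac{xf}{\rho^2}\Big].$$
Substituting (A.6) and (A.7) completes the proof. □

The last lemma is the source of the number 8 in Theorem 4.2.

**Lemma A.4** *Let $\Omega=\{w\in\mathbb C:\operatorname{Re}w^2<1\}$. Continue*
$$T(w)=\int_{-1}^w(1-v^2)^{\nu/2-1}dv$$
*analytically from $(-1,1)$ to $\Omega$, using principal powers. If $\nu\ge8$, then $T$ has a simple zero in $\Omega$.*

*Proof.* The domain $\Omega$ is star-shaped, and $\operatorname{Re}(1-w^2)>0$ on it. So the continuation exists and $T'$ has no zero. Apply the argument principle to the part of $\Omega$ that lies in the first quadrant and inside a large circle.

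On $[0,1]$ the function $T$ is positive. On the circular arc it is asymptotic to a constant times $w^{\nu-1}$, so its argument changes by $(\nu-1)\pi/4+o(1)$. On the imaginary axis,
$$T(iy)=T(0)+i\int_0^y(1+v^2)^{\nu/2-1}dv,$$
so the descent to $0$ contributes $-\pi/2+o(1)$. In the limit these pieces contribute $(\nu-3)\pi/4\ge5\pi/4$.

The remaining piece is the hyperbola $w=(1+iy)^{1/2}$, $y\ge0$. On it put $Z(y)=e^{i(\nu-3)\pi/4}T(w)$. Then
$$Z'(y)=\tfrac12\,y^{\nu/2-1}e^{i\pi/4}(1+iy)^{-1/2}.$$
For $y>0$ the argument of $Z'$ lies in $(0,\pi/4)$, and it tends to $0$ as $y\to\infty$. Hence $\operatorname{Im}Z$ and $\operatorname{Re}Z-\operatorname{Im}Z$ are strictly increasing, and the principal argument of $Z$ tends to $0$.

If $Z$ avoids $(-\infty,0]$, its change of argument exceeds $-\pi$. Otherwise it meets that half-line at a single point $y_0$. Before $y_0$ it lies in the sector $\pi<\arg Z<5\pi/4$, and after $y_0$ in the upper half-plane. Its change of argument then exceeds $-5\pi/4$. If $Z(y_0)=0$, we indent the contour into $\Omega$. The indentation contributes $-\pi+o(1)$, and the same bound holds.

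The total change of argument is therefore positive, so the contour encloses a zero. □

### PROOF OF THEOREM 4.1

For a power prior, $H=-(\nu-n)t$. Part 1 thus follows from Lemmas A.1 and A.3.

For part 2, Lemma A.2 gives (4.2), $t>0$ and $S-x\gamma\ge0$. It remains to bound $H$. We have
$$0<x+2\gamma=2t-x\le2t+\rho .$$
If $x\ge0$, then $|S-2x\gamma|\le S=\rho_-^2$. If $x<0$, then $\rho_-=\rho$ and $0<S-2x\gamma\le2\rho(\rho+t)$. In both cases
$$|(S-2x\gamma)\zeta_1|\le2\kappa(\rho+t).$$
Using $p-b=\frac12$ and Lemma A.2,
$$\begin{aligned}H&\le-\tfrac12t+\kappa\{t+(b+6)(2t+\rho)+2\rho+2(\rho+t)\}\\&\le-\tfrac12t+\kappa(b+10)(2t+\rho)\\&\le\Big(-\frac12+\frac{2+\frac32m}{4m}\Big)t\le-\frac t{40},\end{aligned}$$
because $m\ge5$. Lemma A.3 now gives (4.3).

For part 3, restrict to $\sigma=1$ and $\xi=ua$ with $u\ge0$. By sufficiency this is the problem of a non-negative normal mean with unit variance, whose minimax value is 1 (Katz 1961). Since $a\cdot X$ has risk 1, our minimax value is also 1. The risk (4.1) is at most 1 when $\nu\ge n$, and it exceeds 1 at $\mu=0$ when $\nu<n$. □

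### PROOF OF THEOREM 4.2

As in the rotation method of Blumenthal and Cohen (1968), consider the estimators $a\cdot X_0+c\rho\,g(w)$, where $w=x/\rho$. Their risk is $1-c^2+c^2R_0(\lambda,g)$, where $\lambda=\mu/\sigma$ and
$$R_0(\lambda,g)=\mathcal E_\lambda(\rho g(w)-\lambda)^2$$
is computed with $\sigma=1$. The joint density of $(\rho,w)$ is then proportional to
$$(1-w^2)^{n/2-1}\rho^ne^{-\rho^2/2+\lambda w\rho-\lambda^2/2}.$$
Each $R_0(\lambda,\cdot)$ is convex and continuous on the Hilbert space with norm $\|g\|^2=R_0(0,g)$.

For a non-zero, finitely supported measure $\Pi$ on $[0,\infty)$, define the entire function
$$F_\Pi(w)=\int\!\!\int_0^\infty y^ne^{-y^2/2+\lambda wy-\lambda^2/2}\,dy\,\Pi(d\lambda).$$
Pointwise minimization and one integration by parts show that the Bayes rule for $R_0$ is
$$g_\Pi=\frac{F_\Pi'}{(n+1)F_\Pi+wF_\Pi'}. \tag{A.8}$$
The estimator $\delta^{(\nu)}$ belongs to this class, with $\rho g_\nu(w)=E_1\mu$. Put
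$$G(w)=\int_0^\infty(1-2wu+u^2)^{-(\nu+1)/2}du=(1-w^2)^{-\nu/2}T(w).$$
Differentiating $\rho^{-\nu}G(x/\rho)=\int_0^\infty(\rho^2-2xu+u^2)^{-(\nu+1)/2}du$ in $x$ and in $\rho$ gives
$$g_\nu=\frac{G'}{\nu G+wG'},\qquad1-wg_\nu>0. \tag{A.9}$$

Suppose that $\delta^{(\nu)}$ is admissible. We first show, by the separation argument of Stein (1955), that $g_\nu$ is a limit of Bayes rules. Fix $\alpha>0$. The weakly compact set $\{g:R_0(0,g)\le R_0(0,g_\nu)-\alpha\}$ is disjoint from the intersection of the weakly closed sets $\{g:R_0(\lambda,g)\le R_0(\lambda,g_\nu)\}$, $\lambda>0$. It is therefore disjoint from the intersection of finitely many of them.

Separation in finite dimensions now yields a non-zero, finitely supported $\Pi$ with
$$\int\{R_0(\lambda,g_\nu)-R_0(\lambda,g)\}\,\Pi(d\lambda)\le\alpha\,\Pi\{0\}\quad\text{for all }g .$$
For $g=g_\Pi$ the left side equals $\int\mathcal E_\lambda[\rho^2(g_\nu-g_\Pi)^2]\,\Pi(d\lambda)$. So $\|g_\nu-g_\Pi\|^2\le\alpha$ if $\Pi\{0\}>0$, and $g_\nu=g_\Pi$ otherwise. Hence there are $\Pi_j$ with $g_{\Pi_j}\to g_\nu$ almost everywhere.

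Normalize $F_j=F_{\Pi_j}$ by $F_j(0)=1$. By (A.8) and (A.9),
$$\frac{F_j'}{F_j}\to\frac{n+1}\nu\,\frac{G'}G\quad\text{almost everywhere on }(-1,1).$$
The $F_j$ are log-convex, so the left sides are monotone and the convergence is locally uniform. Thus $F_j\to(G/G(0))^{(n+1)/\nu}$ locally uniformly on $(-1,1)$.

Analyticity of limits of Bayes rules is a classical route to inadmissibility (Sacks 1963). Here we need it on all of $\Omega$. For $|s|<1$, rotating the path of integration in $F_j$ to the ray through $1+is$ gives
$$|F_j(u+iv)|\le\Big(\frac{1+s^2}{1-s^2}\Big)^{(n+1)/2}F_j\Big(\frac{u-vs}{\sqrt{1-s^2}}\Big).$$
For $u+iv\in\Omega$ choose $s=uv/(1+v^2)$. Then $s^2+(u-vs)^2=u^2/(1+v^2)<1$, so the argument on the right lies in $(-1,1)$. Hence the $F_j$ are locally uniformly bounded on $\Omega$.

By Vitali's theorem they converge to an analytic function $F$ on $\Omega$ with $F(0)=1$. By the identity theorem,
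$$\frac{F'}F=\frac{n+1}\nu\,\frac{G'}G$$
as meromorphic functions on $\Omega$. At the simple zero given by Lemma A.4, the right side has residue $(n+1)/\nu$. Every residue of $F'/F$ is an integer, which is a contradiction. □

### PROOF OF THEOREM 4.3

Minimaxity and the strict risk inequality follow from Theorem 4.1.

For admissibility we use the method of Blyth (1951), splitting the excess Bayes risk in the manner of Brown and Hwang (1982). See Maruyama and Strawderman (2020) for its use with unknown scale and unrestricted means.

Write $A[h]$ and $B[h]$ for the integrals $A$ and $B$ with an extra factor $h$ in the integrand. Let
$$v_0=\int_{\mu=0}V_K(\xi,1)\,d\xi .$$
This is finite, because $b>p-1$ and because $c>0$ makes $Q$ injective on $e^\perp$. For $k\ge2$ and $j\ge1$ put
$$h(\sigma)=e^{-|\log\sigma|/k},\qquad h_j=h\,e^{-\mu/(j\sigma)},\qquad\pi_{k,j}=\pi h_j .$$
Since $V_K$ is constant in the direction $a$, the prior $\pi_{k,j}$ has total mass $2kjv_0$. Also $\pi_{k,j}\ge\pi_{2,1}$. By Fubini's theorem, for $\psi\ge0$,
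$$\int B\big[h\,\sigma\,\psi(x/\sigma,S/\sigma^2)\big]\,d\Lambda=2kv_0\,\mathcal E\psi(N,\chi_n^2), \tag{A.10}$$
where $N$ is standard normal and independent of $\chi^2_n$.

Integration by parts shows that the Bayes estimator for $\pi_{k,j}$ is
$$\delta_{k,j}=a\cdot X+c\,\frac{B[h]-A[\sigma h_j]/j}{A[h_j]} .$$
The excess Bayes risk of $\delta_K$ is $\Delta_{k,j}=\int(\delta_K-\delta_{k,j})^2A[h_j]\,d\Lambda$. We have $A[\sigma h_j]^2\le A[h_j]A[\sigma^2h_j]$, and $\int A[\sigma^2h_j]\,d\Lambda$ is the prior mass. Therefore
$$\Delta_{k,j}\le2\int\Big(\gamma-\frac{B[h]}{A[h_j]}\Big)^2A[h_j]\,d\Lambda+\frac{4kv_0}j .$$
Expanding the square and using $A[h_j]\le A[h]$ gives
$$\Delta_{k,j}\le2I_k+2\int B[h]^2\Big(\frac1{A[h_j]}-\frac1{A[h]}\Big)d\Lambda+\frac{4kv_0}j, \tag{A.11}$$
where
$$I_k=\int\Big(\gamma-\frac{B[h]}{A[h]}\Big)^2A[h]\,d\Lambda=\int\gamma B\,\frac{(E_1h-E_0h)^2}{E_1h}\,d\Lambda .$$

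*The limit $j\to\infty$.* In $A[h_1]$ write $\xi=\xi_0+\sigma ye$ with $\xi_0\perp e$. By (A.3) and $\varepsilon\le1$,
$$A[h_1]\ge B\Big[\frac h\sigma\int_0^\infty e^{-y^2/2-(\rho/\sigma+2)y}\,dy\Big]\ge B\Big[\frac h{\rho+3\sigma}\Big],$$
because the inner integral equals $1/r(-\rho/\sigma-2)$. Cauchy–Schwarz then gives
$$B[h]^2/A[h_1]\le B[h(\rho+3\sigma)],$$
which is $\Lambda$-integrable by (A.10). As $A[h_j]\uparrow A[h]$, dominated convergence in (A.11) yields
$$\limsup_{j\to\infty}\Delta_{k,j}\le2I_k .$$

*The limit $k\to\infty$.* Draw $\sigma$ from $P_0$ and $\sigma'$ from $P_1$ independently. By Cauchy–Schwarz,
$$\frac{(E_1h-E_0h)^2}{E_1h}\le E\,\frac{\{h(\sigma')-h(\sigma)\}^2}{h(\sigma')} .$$
Put $z=|\log(\sigma'/\sigma)|$. Since $k\ge2$,
$$\frac{\{h(\sigma')-h(\sigma)\}^2}{h(\sigma')}\le4h(\sigma)\sinh^2\frac z{2k}\le\frac{16}{k^2}h(\sigma)\sinh^2\frac z4\le\frac4{k^2}h(\sigma)\Big(\sqrt{\frac{\sigma'}\sigma}+\sqrt{\frac\sigma{\sigma'}}\Big).$$
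Lemma A.2 gives $\gamma\le4\rho$, $E_1\sigma^{1/2}\le C\rho^{1/2}$ and $E_1\sigma^{-1/2}\le CS^{-1/4}$. Consequently
$$I_k\le\frac C{k^2}\int B\Big[h\,\rho\,\big\{(\rho/\sigma)^{1/2}+(S/\sigma^2)^{-1/4}\big\}\Big]d\Lambda=O(1/k).$$
The last step is (A.10). The expectation there is finite because $(\chi_n^2)^{-1/4}$ is integrable for every $n\ge1$. We conclude that $\inf_{k,j}\Delta_{k,j}=0$.

Finally, suppose that $\delta'$ dominates $\delta_K$. By convexity of the loss we may take $\delta'$ non-randomized. It differs from $\delta_K$ on a set of positive $\Lambda$-measure. Then $\delta''=(\delta'+\delta_K)/2$ satisfies
$$R(\delta_K;\xi,\sigma)-R(\delta'';\xi,\sigma)\ge\frac{\mathcal E(\delta'-\delta_K)^2}{4\sigma^2}>0$$
at every parameter point. For all $k$ and $j$ it follows that
$$\Delta_{k,j}\ge\iint\{R(\delta_K;\xi,\sigma)-R(\delta'';\xi,\sigma)\}\,\pi_{2,1}\,d\xi\,d\sigma>0 .$$
This lower bound does not depend on $k$ or $j$, which contradicts $\inf\Delta_{k,j}=0$. Hence $\delta_K$ is admissible. □
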